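# Limits on the Order of Convergence in Deterministic Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the local convergence of the Quasi-Newton policy iteration of Kordabad, Esfahani, Cai and Gros can be improved. For a rich parametrization with $n\ge2$ parameters, we show that the best order of convergence per policy evaluation is $2+\Theta(2^{-n})$. A model-free secant correction attains $2+(1-o(1))2^{-n}$. No deterministic method exceeds $2+6\cdot2^{-n}$, even if it stores all past critics and receives the exact Hessian, and even for linear feedback on a single-input system. The exact Hessian differs from the model-free one by a matrix plus its transpose. We show that knowing this matrix gives cubic convergence for every $n$, which knowing the Hessian cannot give when $n\ge3$. A scalar linear example illustrates the cubic step.

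## I. INTRODUCTION

Deterministic policy gradient methods improve a policy $\pi_\theta$ for a Markov Decision Process (MDP) using its action-value function, or critic, and its discounted state distribution [1]. Kordabad, Esfahani, Cai and Gros [2] wrote the Hessian of the performance $J$ as $H+\gamma\Lambda$. The matrix $H$ needs only these two objects, while $\Lambda$ involves derivatives of the transition density. They showed that $\Lambda$ vanishes at the optimum of a rich parametrization, so that Quasi-Newton steps based on $H$ converge superlinearly. A similar decomposition for stochastic policies appears in [3]. Later work has simplified $H$ [4], constructed compatible critics [5], and computed $\Lambda$ for the Linear Quadratic Regulator (LQR) in order to take exact Newton steps [6].

These methods are close to policy iteration, whose quadratic convergence is classical [7], [8]. Cubic variants are known for LQR [9] and for regularized finite MDPs [10]. Both solve two evaluation equations per iteration. This leaves two questions. Can a method gain more than quadratic convergence from each evaluation? How much is lost by discarding $\Lambda$?

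Existing lower bounds do not answer them. The bound in [11] concerns the linear rate of policy mirror descent. For root-finding, the maximal order with memory was found in one dimension in [12], and operator equations were studied in [13]. Barriers for methods without memory were recently proved in [14], [15], and a $\log\log(1/\epsilon)$ lower bound for second-order convex optimization in high dimension is given in [16]. In [12]–[16], a query returns finitely many derivatives at a point. A critic is a whole function of state and action, and richness imposes an optimality condition at every state. A hard example must therefore move the optimal policy, keep it inside the policy class, and leave every past critic unchanged everywhere.

In this paper, we first write $\Lambda=\Gamma+\Gamma^\top$ and correct the Quasi-Newton step using $\Gamma$ or a model-free estimate of it. We then construct hard examples of the kind just described. The resulting orders per evaluation, for $n\ge2$ parameters, are as follows.

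| One evaluation returns | Order attained | Order that cannot be exceeded |
|---|---|---|
| critic and state distribution | $2+(1-o(1))2^{-n}$ | $2+6\cdot2^{-n}$ |
| these and the exact Hessian | $2+(1-o(1))2^{-n}$ | $2+6\cdot2^{-n}$ |
| these and $\Gamma$ | $3$ | $3+12\cdot3^{-n}$ |

## II. POLICY EVALUATION AND THE PERFORMANCE HESSIAN

Consider an MDP with states $s\in\mathcal S$, inputs $a\in\mathcal A$, initial density $p_1$, transition density $p(s^+|s,a)$, stage cost $\ell$ and discount factor $\gamma\in(0,1)$. The policy parameter $\theta$ lies in an open ball $\Theta\subset\mathbb R^n$. Write $\langle u,v\rangle=\int uv\,ds$ and

$$\ell_\theta(s)=\ell(s,\pi_\theta(s)),\qquad P_\theta v(s)=\int p(s^+|s,\pi_\theta(s))\,v(s^+)\,ds^+ .$$

Densities multiply $P_\theta$ from the left. The value function, the critic, the discounted state density and the performance satisfy

$$\begin{aligned}V_\theta&=\ell_\theta+\gamma P_\theta V_\theta,& Q_\theta(s,a)&=\ell(s,a)+\gamma\langle p(\cdot|s,a),V_\theta\rangle,\\ \rho_\theta&=p_1+\gamma\rho_\theta P_\theta,& J(\theta)&=\langle p_1,V_\theta\rangle=\langle\rho_\theta,\ell_\theta\rangle .\end{aligned}\tag{1}$$

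**Assumption 1.** The set $\mathcal S$ is compact, $\mathcal A$ is compact and convex, and $p_1$ is continuous. The derivatives of $p$ and $\ell$ in $a$, and of $\pi_\theta$ in $\theta$, of orders zero to three are jointly continuous.

**Assumption 2.** There is $\theta^\star\in\Theta$ such that $\pi_{\theta^\star}$ is optimal from every state and $\nabla^2J(\theta^\star)$ is positive definite.

Under Assumption 1, $P_\theta$, $V_\theta$ and $\rho_\theta$ are $C^3$ in $\theta$ for the uniform norms. Assumption 2 is the richness and nondegeneracy condition of [2]. Define

$$g_\theta(s)=\nabla_\theta\pi_\theta(s)\,\nabla_aQ_\theta(s,a)\big|_{a=\pi_\theta(s)},\qquad S_\theta(\vartheta)=\int\rho_\theta(s)\,Q_\theta(s,\pi_\vartheta(s))\,ds .$$

Derivatives of $S_\theta$ are always taken in $\vartheta$. The policy gradient theorem [1] states that $\nabla J(\theta)=\langle\rho_\theta,g_\theta\rangle=\nabla S_\theta(\theta)$. Theorem 2 of [2] states that

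$$\nabla^2J=H+\gamma(\Gamma+\Gamma^\top),\qquad H(\theta)=\nabla^2S_\theta(\theta),\qquad \Gamma_{ij}(\theta)=\langle\rho_\theta,(\partial_iP_\theta)\,\partial_jV_\theta\rangle .\tag{2}$$

We next specify what a learning method may observe.

**Definition 1.** A *model-free evaluation* at $\theta$ returns the functions $Q_\theta$ and $\rho_\theta$. For $q\in\{2,3\}$, a *level-$q$ evaluation* also returns the $\theta$-derivatives of $J$ up to order $q$ and of $\rho_\theta$ up to order $q-2$.

Thus the iteration of [2] uses one model-free evaluation per step, and level 2 adds the exact Hessian.

**Definition 2.** A *method* knows all problem data except $p$. Given $\theta_0$, it chooses $\theta_{k+1}\in\Theta$ as an arbitrary deterministic function of $\theta_0,\dots,\theta_k$ and the evaluations at these points. It has *order* $\kappa>1$ if, on every problem satisfying Assumptions 1 and 2 and from every $\theta_0$ close enough to $\theta^\star$,

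$$|\theta_k-\theta^\star|\le C\exp(-c\kappa^k)\qquad\text{for some }C,c>0\text{ and all }k.$$

The neighbourhood may depend on the problem, and $C,c$ may also depend on $\theta_0$. When an update formula below is undefined or leaves $\Theta$, the method keeps its current point.

**Lemma 1.** Under Assumptions 1 and 2, $\nabla_\theta V_\theta$ and $g_\theta$ vanish at $\theta^\star$. With $e=\theta-\theta^\star$,

$$\gamma\Gamma(\theta)=\int\nabla_\theta\rho_\theta(s)\,g_\theta(s)^\top ds,\tag{3}$$

$$\nabla S_\theta(\theta^\star)=\tfrac\gamma2\,\Gamma(\theta)\,e+O(|e|^3).\tag{4}$$

*Proof.* Differentiating (1) gives

$$(I-\gamma P_\theta)\,\partial_jV_\theta=(g_\theta)_j,\qquad (\partial_i\rho_\theta)(I-\gamma P_\theta)=\gamma\rho_\theta\,\partial_iP_\theta .$$

Pairing the second identity with $\partial_jV_\theta$ gives (3). Since $\theta^\star$ minimizes $V_\theta(s)$ for each $s$, the gradient of $V_\theta$ vanishes there, and so does $g_\theta$.

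Next, $Q_\theta(s,\pi_\vartheta(s))=Q_{\theta^\star}(s,\pi_\vartheta(s))+\gamma P_\vartheta(V_\theta-V_{\theta^\star})(s)$. Hence

$$\partial_iS_\theta(\theta^\star)=\gamma\langle\rho_\theta,(\partial_iP_{\theta^\star})(V_\theta-V_{\theta^\star})\rangle .$$

The trapezoidal rule gives $V_\theta-V_{\theta^\star}=\frac12e^\top\nabla_\theta V_\theta+O(|e|^3)$. This is $O(|e|^2)$, so replacing $\partial_iP_{\theta^\star}$ by $\partial_iP_\theta$ costs $O(|e|^3)$. This proves (4). ∎

In particular, $\Gamma(\theta)=O(|e|)$, and a level-3 evaluation determines $\Gamma$.

## III. CORRECTED QUASI-NEWTON POLICY IMPROVEMENT

Equation (4) identifies the leading error in optimizing $S_\theta$ instead of $J$. Given an estimate $M$ of $\gamma\Gamma(\theta)$, we remove this error by setting

$$\begin{aligned}\theta^\circ&=\theta-H(\theta)^{-1}\nabla J(\theta),\\ \theta^+&=\theta^\circ-H(\theta)^{-1}\Big[\nabla S_\theta(\theta^\circ)+\tfrac12M(\theta^\circ-\theta)\Big].\end{aligned}\tag{5}$$

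The first line is the unit step of [2]. The second reuses $H$, as in classical two-step Newton methods [17], but it needs no evaluation at $\theta^\circ$. Higher-order corrections of the surrogate $S_\theta$ have also been studied in [18].

**Theorem 1** (Corrected step). Under Assumptions 1 and 2, there is $C$ such that, for all small $e=\theta-\theta^\star$ and all $M$,

$$|\theta^\circ-\theta^\star|\le C|e|^2,\qquad|\theta^+-\theta^\star|\le C\big(|e|^3+|e|\,\|M-\gamma\Gamma(\theta)\|\big).\tag{6}$$

In particular, (5) with $M=\gamma\Gamma(\theta)$ has order 3.

*Proof.* Since $H(\theta^\star)=\nabla^2J(\theta^\star)$, the inverse of $H=H(\theta)$ is bounded near $\theta^\star$. Taylor's formula gives $\nabla S_\theta(\theta^\star)=\nabla J(\theta)-He+O(|e|^2)$. The left side is $O(|e|^2)$ by (4). Thus $e^\circ:=\theta^\circ-\theta^\star=O(|e|^2)$.

Expanding about $\theta^\star$ now gives $\nabla S_\theta(\theta^\circ)=\frac\gamma2\Gamma e+He^\circ+O(|e|^3)$. Since $\theta^\circ-\theta=e^\circ-e$, the bracket in (5) equals

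$$He^\circ+\tfrac\gamma2\Gamma e^\circ+\tfrac12(M-\gamma\Gamma)(e^\circ-e)+O(|e|^3).$$

Finally, $\Gamma e^\circ=O(|e|^3)$, and (6) follows. ∎

By (3), $\Gamma$ can be estimated from differences of stored state densities. As usual for multivariate secant methods [17], the points must be kept in general position. We do so with small offsets.

Let $\tau=\tau_n>2$ solve $\tau^{n+1}=2\tau^n+1$, and let $u_1,u_2,\dots$ cycle through the coordinate unit vectors. If $\nabla J(\theta_0)=0$, stay at $\theta_0$. Otherwise put

$$\eta=|\nabla J(\theta_0)|^{1/(3+\tau^{n+1})},\qquad h_k=\eta^{1+\tau^k},\qquad\hat\theta_1=\dots=\hat\theta_{n+1}=\theta_0 .$$

For each $k\ge1$, evaluate $\theta_k=\hat\theta_k+h_ku_k$. For $k\ge n+1$, solve

$$(\theta_j-\theta_k)^\top M_k=\int(\rho_{\theta_j}-\rho_{\theta_k})\,g_{\theta_k}^\top\,ds,\qquad j=k-n,\dots,k-1,\tag{7}$$

and let $\hat\theta_{k+1}$ be the result of (5) with $\theta=\theta_k$ and $M=M_k$.

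**Theorem 2** (Model-free order above two). This method uses one model-free evaluation per step and has order $\tau_n\ge2+(1-n2^{-n-1})2^{-n}$.

*Proof.* We show by induction that $|\hat\theta_k-\theta^\star|\le\eta h_k$ when $\theta_0$ is close enough to $\theta^\star$. All constants are independent of $k$ and $\eta$. For $k\le n+1$, the claim follows from

$$|\theta_0-\theta^\star|\le C|\nabla J(\theta_0)|=C\eta^2h_{n+1}.$$

Suppose that it holds up to some $k\ge n+1$. Then $|\theta_j-\theta^\star|\le2h_j$ for $1\le j\le k$. For $1\le j<k$ we have $h_k\le\eta h_j$, and therefore

$$|(\theta_j-\theta_k)/h_j-u_j|\le3\eta .$$

After row $j$ is divided by $h_j$, the matrix of system (7) thus has a uniformly bounded inverse. Taylor's formula, (3) and $g_{\theta_k}=O(h_k)$ give

$$(\theta_j-\theta_k)^\top\big(M_k-\gamma\Gamma(\theta_k)\big)=O(h_j^2h_k).$$

Hence $\|M_k-\gamma\Gamma(\theta_k)\|\le Ch_{k-n}h_k$, and (6) yields

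$$|\hat\theta_{k+1}-\theta^\star|\le Ch_k^2h_{k-n}=C\eta^2h_{k+1}\le\eta h_{k+1}.$$

This proves the order. Finally, $\tau-2=\tau^{-n}\le2^{-n}$, so $\tau^{-n}\ge2^{-n}(1+2^{-n-1})^{-n}\ge2^{-n}(1-n2^{-n-1})$. ∎

Remark 1 of [2] suggests using system identification to approximate the discarded term. The following corollary quantifies the gain for one input.

**Corollary 1.** Suppose that $a$ is scalar and $\pi_\theta(s)=\theta^\top\phi(s)$, where $\theta^\top\phi\ne0$ almost everywhere for each $\theta\neq0$. If each evaluation also returns the closed-loop kernel $p(\cdot|s,\pi_\theta(s))$, then order $1+\sqrt2$ is attainable for every $n$.

*Proof.* Begin with one Quasi-Newton step, stop if an iterate is stationary, and write $e_k=|\theta_k-\theta^\star|$. Suppose inductively that $0<e_k\le e_{k-1}/2$. The kernel determines $\nabla_\theta V_{\theta_k}=(I-\gamma P_{\theta_k})^{-1}g_{\theta_k}$, which is $O(e_k)$. For almost every $s$, the difference quotient of the last two kernels gives $\partial_ap(\cdot|s,\pi_{\theta_k}(s))$ with uniform error $O(e_{k-1})$. Substitution in (2) estimates $\Gamma$ with error $O(e_ke_{k-1})$. By (6), $e_{k+1}\le Ce_k^2e_{k-1}$. This closes the induction and gives the positive root of $\kappa^2=2\kappa+1$ as the order. ∎

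## IV. LIMITS OF POLICY IMPROVEMENT

The gain in Theorem 2 is exponentially small in $n$. Our main result shows that this is unavoidable. For $n\ge2$ and $q\in\{2,3\}$, let $\kappa_{n,q}$ be the unique solution $\kappa>q$ of

$$\kappa=q+\frac{q+1}{\kappa^{n-1}-1}.\tag{8}$$

Equivalently, $\kappa-q=(\kappa+1)\kappa^{1-n}$. Hence $\kappa_{n,q}\le q+(q+1)q^{1-n}$.

**Theorem 3** (Lower bound on the error). Fix $n\ge2$, $q\in\{2,3\}$ and $\gamma\in(0,1)$. Let

$$s=(x,y)\in[-1,1]^n\times[0,1],\qquad\mathcal A=[-1,1],\qquad\pi_\theta(s)=\theta^\top x,\qquad\Theta=\{|\theta|<n^{-1/2}\},$$

and let $p_1$ be uniform. There are a stage cost $\ell$ and $\varepsilon_0>0$ with the following property. For every $0<\varepsilon\le\varepsilon_0$ and every method that uses level-$q$ evaluations and starts at $\theta_0=0$, there is a transition density $p$ such that:

1. Assumptions 1 and 2 hold, and $p$ and $\ell$ are analytic in $a$.
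2. $\|3(1-\gamma)\nabla^2J-I\|\le1/100$ on $\Theta$, and $|\theta_0-\theta^\star|\le6\varepsilon$.
3. For all $k\ge0$,
$$|\theta_k-\theta^\star|\ge\varepsilon^{\,3\kappa_{n,q}^k}.\tag{9}$$

*Proof.* The construction is given in the Appendix. ∎

A single MDP satisfies (9) for all $k$. It is well conditioned and meets all the assumptions of [2]. Definition 2 allows the neighbourhood of convergence to depend on the MDP, so a bound on the order needs one further argument.

**Corollary 2.** No method using level-$q$ evaluations has order greater than $\kappa_{n,q}$. In particular, for $n\ge2$, the supremum $\kappa_n^\star$ of the orders attainable from model-free evaluations satisfies

$$2+(1-n2^{-n-1})\,2^{-n}\ \le\ \kappa_n^\star\ \le\ 2+6\cdot2^{-n}.\tag{10}$$

The same two bounds hold when the exact Hessian is also supplied.

*Proof.* Suppose that a method has order $\kappa'>\kappa=\kappa_{n,q}$. We combine countably many runs into one method. Run 0 is the gradient iteration $\theta\mapsto\theta-3(1-\gamma)\nabla J(\theta)$, started at 0. For $i\ge1$, run $i$ is the given method, started at the $i$th iterate of run 0.

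Advance one run at a time in phases. Serve each run infinitely often, beginning after its starting point is available. A phase that begins after $K$ evaluations in total lasts $K^2+1$ evaluations.

Apply Theorem 3 to the combined method. By statement 2, run 0 converges to $\theta^\star$. Some run $i\ge1$ therefore starts in the neighbourhood where order $\kappa'$ holds. At the end of each of its phases, if its own counter is $k$, the total count is $k+O(\sqrt k)$. Thus

$$\varepsilon^{\,3\kappa^{k+O(\sqrt k)}}\le C\exp\big(-c(\kappa')^k\big)$$

for infinitely many $k$, which is impossible. Theorem 2 gives the left side of (10). ∎

**Remark 1.** The iteration of [2] reaches accuracy $\epsilon$ within $\log_2\log(1/\epsilon)+O(1)$ evaluations. By (9), memory and exact Hessians together can reduce the leading coefficient of this count by at most $5\cdot2^{-n}$ in the worst case. That method is intended for policies with a few dozen to a few hundred parameters. At $n=24$, the possible saving is already below one part in a million.

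**Remark 2.** For $n\ge3$ we have $\kappa_{n,2}<3$. Hence $\Gamma$ permits an order that $\Gamma+\Gamma^\top$ does not. The construction shows why: for $q=2$, it moves $\theta^\star$ while changing $\Gamma$ at the evaluated points only by skew-symmetric matrices. Likewise, $\kappa_{n,2}<1+\sqrt2$ for $n\ge4$, and Corollary 1 applies to the MDPs of Theorem 3. On this class, identifying the closed-loop dynamics therefore gives a strictly higher order than any use of critics, state distributions and exact Hessians.

## V. ANALYTICAL EXAMPLE

We revisit the scalar LQR problem of [2], with $s^+=s+a+w$, $\ell=\frac12(s^2+a^2)$ and $\pi_\theta(s)=-\theta s$. Its state space is unbounded, so we compute directly. Let $\sigma_0^2$ and $\sigma^2$ be the variances of the centred Gaussian variables $s_0$ and $w$, and put

$$N=\gamma\theta^2+\theta-\gamma,\qquad D=1-\gamma(1-\theta)^2,\qquad c=\sigma_0^2+\frac{\gamma\sigma^2}{1-\gamma}.$$

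From [2],

$$\nabla J=\frac{cN}{D^2},\qquad H=\frac{c(1+2\gamma\theta)}{D^2},\qquad\Lambda=-\frac{4cN(1-\theta)}{D^3}.$$

Let $e=\theta-\theta^\star$ and $r=1+2\gamma\theta^\star=\sqrt{1+4\gamma^2}$. Then $N=re+\gamma e^2$. The identity $D=(1-\theta)(1+2\gamma\theta)+N$ gives $N(1-\theta)/D=e+O(e^2)$. A unit step with curvature $H+\alpha\gamma\Lambda$ therefore leaves the error

$$e-\frac{re+\gamma e^2}{r+(2-4\alpha)\gamma e+O(e^2)}=(1-4\alpha)\frac\gamma r\,e^2+O(e^3).$$

Exact Newton ($\alpha=1$) has three times the leading error of Quasi-Newton ($\alpha=0$) in magnitude. The choice $\alpha=1/4$ is cubic. This agrees with Theorem 1. Here $S_\theta$ is quadratic and $\Gamma=\Lambda/2$, so (5) becomes

$$\theta^+=\theta-\frac{\nabla J}{H}\Big(1-\frac{\gamma\Lambda}{4H}\Big),$$

which is the step with $\alpha=1/4$ up to $O(e^3)$.

## VI. CONCLUSION

We showed that the best order per evaluation for a rich deterministic policy class is $2+\Theta(2^{-n})$, with or without the exact Hessian. Among methods using this information, the iteration of [2] therefore has the best order that can be guaranteed independently of $n$. Access to the unsymmetrized matrix $\Gamma$ raises that order to exactly three.

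The results concern deterministic methods and exact evaluations of policies in the given class. The secant method is designed to attain an order, and its neighbourhood of convergence may be very small. The coefficient of $2^{-n}$ in (10) lies asymptotically between 1 and 6, and its exact value remains open.

## APPENDIX: PROOF OF THEOREM 3

We follow the classical adversary principle of perturbing a problem without changing earlier answers, and then passing to a limit [12], [15], [19]. Parts A and B build a family of MDPs in which this is possible. Part C gives the perturbation, and Part D iterates it.

Densities and integrals refer to uniform probability measures, so $p_1\equiv1$. Constants $C$ depend only on $n$, $q$ and $\gamma$.

### A. A family of MDPs

Put $R=24$. Let $\mathcal B$ be the Banach algebra of real power series

$$F(\theta)=\sum_{m\in\mathbb N^n}F_m\theta^m,\qquad\|F\|=\sum_m|F_m|R^{|m|}<\infty,$$

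where $\mathbb N$ includes 0 and $|m|=\sum_im_i$. On $\Theta$ we have $|F|\le\|F\|$ and $|\nabla F|\le C\|F\|$. Let $\mathcal B_0$ be the subspace of series without terms of degree one.

There are polynomials $\omega_m$ on $[-1,1]^n$ with

$$|\omega_m|\le6^{|m|},\qquad\int\omega_m(x)\,(\theta^\top x)^{|m|}\,dx=\theta^m .$$

Indeed, take a multiple of the product of Legendre polynomials $\prod_iL_{m_i}(x_i)$. This product is orthogonal to every monomial of degree $|m|$ other than $x^m$. The bound follows from $|L_d|\le1$ and

$$\tfrac12\int_{-1}^1L_d(t)\,t^d\,dt=\frac{2^d}{(2d+1)\binom{2d}d}\ge6^{-d}.$$

For $F\in\mathcal B$ and a function $f(s,a)$, define the lift and the average by

$$\widehat F(x,a)=\sum_mF_m\,\omega_m(x)\,a^{|m|},\qquad\bar f(y,\theta)=\int f(x,y,\theta^\top x)\,dx .$$

The average of $\widehat F$ is $F$.

Let $\mathcal F$ consist of the functions $f$ that are continuous on $\mathcal S\times\{a\in\mathbb C:|a|\le2\}$, holomorphic in $|a|<2$, real for real $a$, and such that $y\mapsto\bar f(y,\cdot)$ is continuous into $\mathcal B$. Put

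$$\|f\|=\max\Big\{\sup|f|,\ \sup_y\|\bar f(y,\cdot)\|\Big\}.$$

For $F\in\mathcal B$, $b\in C(\mathcal S)$ and $z\in\Theta$,

$$\|\widehat F\|=\|F\|,\qquad\|b(s)(a-z^\top x)\|\le C\|b\|_\infty .\tag{A.1}$$

Let $\psi_m$, $m\in\mathbb N^n$, be distinct nonconstant members of the cosine basis of $[0,1]$, with amplitude one. They are orthogonal, have mean zero, and have mean square $1/2$. The stage cost is

$$\ell(s,a)=\tfrac12a^2+\beta\sum_{|m|\ne1}R^{-|m|}\psi_m(y)\,\omega_m(x)\,a^{|m|}.$$

The series converges locally uniformly for $|a|<4$. Fix $\beta>0$ so small that $\partial_a^2\ell\ge3/4$ on $\mathcal S\times\mathcal A$. For $K\in\mathcal B_0$, put $\mu_K=\frac2\beta\sum_mK_mR^{|m|}\psi_m$. Then

$$\|\mu_K\|_\infty\le\tfrac2\beta\|K\|,\qquad\int\mu_K\,dy=0,\qquad\langle\mu_K,\ell_\theta\rangle=K(\theta).\tag{A.2}$$

A *model* is a finite or countable expansion

$$p(s^+|s,a)=1+\sum_rf_r(s,a)\,\mu_{K_r}(y^+),\qquad f_r\in\mathcal F,\quad K_r\in\mathcal B_0 .\tag{A.3}$$

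Its *size* is $\sum_r\|f_r\|\|K_r\|$. Under a model, $x^+$ is uniform and independent of $y^+$. In particular, $\rho_\theta$ depends only on $y$.

We fix a small $\sigma_*>0$ such that every model of size at most $\sigma_*$ has the following properties.

**(P1)** The function $p$ is a positive transition density satisfying Assumption 1. On $\Theta$,

$$\partial_a^2Q_\theta\ge\tfrac12,\qquad\|3(1-\gamma)\nabla^2J-I\|\le\tfrac1{100},$$

and $\theta\mapsto\partial_aQ_\theta(s,\theta^\top x)$ is $C$-Lipschitz, uniformly in $s$.

To see this, note that for $p\equiv1$ the function $Q_\theta-\ell$ is constant in $(s,a)$ and $J=|\theta|^2/(6(1-\gamma))$. By Cauchy's estimates, $p-1$ and its first three derivatives in $a$ are $O(\sigma_*)$ on $\mathcal A$. The claims follow by differentiating $V_\theta=(I-\gamma P_\theta)^{-1}\ell_\theta$.

**(P2)** The map $y\mapsto(\theta\mapsto\rho_\theta(y))$ belongs to $C([0,1];\mathcal B)$ and has norm at most $C$.

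Indeed, (1) and $\int\rho_\theta=1/(1-\gamma)$ give

$$\rho_\theta(y^+)=\frac1{1-\gamma}+\gamma\sum_r\mu_{K_r}(y^+)\int\rho_\theta(y)\,\bar f_r(y,\theta)\,dy .$$

For small $\sigma_*$, the right side is a $\frac12$-contraction on $C([0,1];\mathcal B)$, and also on $C([0,1])$ for each fixed $\theta$. The two fixed points agree by uniqueness.

Call $z\in\Theta$ a *centre* of the model if $\partial_aQ_z(s,z^\top x)=0$ for every $s$. By (P1), $\pi_z$ is then greedy for its own critic, and hence optimal from every state. Thus Assumption 2 holds with $\theta^\star=z$. The model $p\equiv1$ has centre 0.

### B. Averages of the value function

The next lemma shows that averages of $V_\theta$ realize every function in $\mathcal B$ that is stationary at the centre.

**Lemma 2.** If $\sigma_*$ is small enough, the following holds for every model of size at most $\sigma_*$ with centre $z$. For each $G\in\mathcal B$ with $\nabla G(z)=0$, there is $K\in\mathcal B_0$ such that

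$$\|K\|\le2\|G\|,\qquad\langle\mu_K,V_\theta\rangle=G(\theta)\quad\text{for all }\theta\in\Theta .$$

*Proof.* Put $(TK)(\theta)=\langle\mu_K,V_\theta\rangle$. By (1), (A.2) and (A.3),

$$TK=K+\gamma\sum_r\Big(\int\mu_K(y)\,\bar f_r(y,\cdot)\,dy\Big)\,TK_r .$$

As an equation for $T$, this is a contraction with constant $C\sigma_*$ on the bounded operators $\mathcal B_0\to\mathcal B$. For each fixed $\theta$, it is also a contraction on the bounded functionals on $\mathcal B_0$. By uniqueness, $T$ maps $\mathcal B_0$ into $\mathcal B$. For small $\sigma_*$, it satisfies $\|TK-K\|\le\|K\|/2$.

Let $\Pi:\mathcal B\to\mathcal B_0$ delete the terms of degree one. Then $\Pi T$ is invertible on $\mathcal B_0$, with inverse of norm at most 2. Take $K=(\Pi T)^{-1}\Pi G$. The difference $TK-G$ is a linear form. Its gradient at $z$ vanishes by Lemma 1 and the hypothesis on $G$. Hence it is zero. ∎

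### C. Moving the centre without changing the evaluations

**Lemma 3.** There are $t_0,C_1>0$, depending only on $n,q,\gamma$, with the following property. Consider a model of size at most $\sigma_*/2$ with centre $z$, where $|z|\le\frac12n^{-1/2}$. Let $X,Y\in\mathcal B$ satisfy

$$\|X\|,\|Y\|\le1,\qquad\xi:=X(z)>0,\qquad Y(z)=0 .$$

For $0<t\le t_0$, put $v=3\gamma t\,\xi^q\,\nabla Y(z)$. One can add terms of total size at most $C_1t$ so that:

1. the new model has a centre $\tilde z$ with $|\tilde z-z-v|\le|v|/10$;
2. the level-$q$ evaluations are unchanged at every common zero of $X$ and $Y$ in $\Theta$.

*Proof.* We make two additions, each of size $O(t)$. We take $t_0$ small enough that all resulting models have size at most $\sigma_*$.

*Step 1: moving the minimizer of $J$.* Define

$$G_1=X(X-2\xi),\qquad G_2=Y(X-\xi),\qquad F_1=tX^{q-2}Y,\qquad F_2=-2tX^{q-1}.$$

Both $G_i$ have zero gradient at $z$, and

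$$\Delta:=F_1G_1+F_2G_2=-tX^qY .\tag{A.4}$$

Since $\xi\le1$, we have $\|G_i\|\le3$ and $\|F_i\|\le2t$. Lemma 2 provides $\mu_1,\mu_2$ with $\langle\mu_i,V_\theta\rangle=G_i(\theta)$. Set

$$p'=p+\widehat F_1(x,a)\,\mu_1(y^+)+\widehat F_2(x,a)\,\mu_2(y^+).$$

The added size is at most $Ct$. Marking the quantities of this model by primes, we have

$$Q'_\theta=Q_\theta+\gamma\sum_iG_i(\theta)\widehat F_i+\frac{\gamma^2}{1-\gamma}\Delta(\theta),\qquad J'=J+\frac\gamma{1-\gamma}\Delta,\tag{A.5}$$

$$\rho'_\theta=\rho_\theta+\frac\gamma{1-\gamma}\sum_iF_i(\theta)\,\mu_i(I-\gamma P_\theta)^{-1}.\tag{A.6}$$

To verify (A.5), put $a=\theta^\top x$. The proposed difference $V'_\theta-V_\theta$ depends only on $x$ and has mean $\gamma\Delta/(1-\gamma)$. Every kernel (A.3) maps a function of $x$ to its mean. Substitution then shows that the Bellman equation holds. Equation (A.6) follows from

$$\rho'_\theta(P'_\theta-P_\theta)=\frac1{1-\gamma}\sum_iF_i(\theta)\,\mu_i .$$

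At a common zero of $X$ and $Y$, both $G_i$ vanish. So do the derivatives of $F_i$ of orders $0,\dots,q-2$ and, by (A.4), those of $\Delta$ of orders $0,\dots,q$. Hence the level-$q$ evaluation at such a point is unchanged.

By (P1), the map $\theta\mapsto\theta-3(1-\gamma)\nabla J'(\theta)$ is $\frac1{100}$-Lipschitz. By (A.4) and (A.5), it sends $z$ to $z+v$. It therefore maps the closed ball of radius $2|v|$ about $z$ into itself, and this ball lies in $\Theta$ for small $t_0$. Its fixed point $\tilde z$ satisfies

$$\nabla J'(\tilde z)=0,\qquad|\tilde z-z-v|\le|v|/50,\qquad|\tilde z-z|\le Ct\xi^2 .\tag{A.7}$$

*Step 2: restoring richness.* The point $\tilde z$ need not be a centre of $p'$. Its defect is

$$b(s)=\partial_aQ'_{\tilde z}(s,\tilde z^\top x).$$

By (A.7), $|X(\tilde z)-\xi|+|Y(\tilde z)|\le\xi/2$ for small $t_0$. Since $G_1=(X-\xi)^2-\xi^2$,

$$\tfrac34\xi^2\le|G_1(\tilde z)|\le\xi^2,\qquad|G_2(\tilde z)|\le\xi^2 .\tag{A.8}$$

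As $z$ is a centre of $p$, the Lipschitz bound in (P1), together with (A.5), (A.7) and (A.8), gives $\|b\|_\infty\le Ct\xi^2$.

Put

$$f^0(s,a)=b(s)(a-\tilde z^\top x),\qquad E(\theta)=(1-\gamma)\int\rho'_\theta(y)\,\overline{f^0}(y,\theta)\,dy .$$

By (P2) and (A.1), $E\in\mathcal B$ and $\|E\|\le C\|b\|_\infty$. Since $\overline{f^0}(\cdot,\tilde z)=0$, we have $E(\tilde z)=0$. The policy gradient theorem also gives

$$\nabla E(\tilde z)=(1-\gamma)\langle\rho'_{\tilde z},b\,x\rangle=(1-\gamma)\nabla J'(\tilde z)=0 .$$

Now define

$$f(s,a)=f^0(s,a)-\widehat E(x,a)+\partial_a\widehat E(x,\tilde z^\top x)\,(a-\tilde z^\top x).$$

The average of the last term is $\nabla E(\tilde z)^\top(\theta-\tilde z)=0$. Thus $\bar f=\overline{f^0}-E$, and

$$\int\rho'_\theta(y)\,\bar f(y,\theta)\,dy=0\ \ \text{for all }\theta,\qquad\bar f(\cdot,\tilde z)=0,\qquad\partial_af(s,\tilde z^\top x)=b(s).\tag{A.9}$$

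The final model is

$$\tilde p=p'-\frac{f(s,a)\,\mu_1(y^+)}{\gamma\,G_1(\tilde z)} .$$

By (A.1), $\|f\|\le Ct\xi^2$. Hence (A.8) bounds the added size by $Ct$, uniformly in $\xi$.

The first identity in (A.9) gives $\rho'_\theta\tilde P_\theta=\rho'_\theta P'_\theta$. Therefore $\tilde\rho_\theta=\rho'_\theta$ for all $\theta$. Since the cost is fixed, also $\tilde J=J'$ on $\Theta$.

It remains to compute the critics. Because $V'_\theta-V_\theta$ depends only on $x$, we still have $\langle\mu_1,V'_\theta\rangle=G_1(\theta)$. Consequently,

$$\tilde Q_\theta=Q'_\theta-\frac{G_1(\theta)}{G_1(\tilde z)}\,f\qquad\text{whenever }G_1(\theta)\,\bar f(\cdot,\theta)=0 .\tag{A.10}$$

Indeed, under this condition the proposed change in the value function has zero $x$-average for every $y$. The kernel $\tilde p$ annihilates it, so (A.10) solves the Bellman equation.

At a common zero of $X$ and $Y$, (A.10) gives $\tilde Q_\theta=Q'_\theta$. This completes statement 2. At $\tilde z$, (A.9) and (A.10) give $\partial_a\tilde Q_{\tilde z}(s,\tilde z^\top x)=b(s)-b(s)=0$. With (A.7), this proves statement 1. ∎

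### D. The adversary

Take $\varepsilon\le1/20$. Let $I_k$ be the set of nonnegative integers of the form $k-i(n-1)$ with $i\ge1$. Define

$$\delta_0=\varepsilon,\qquad\delta_{k+1}=\varepsilon^{k+1}\,\delta_k^{\,q}\prod_{j\in I_k}\delta_j^{\,q+1}.\tag{A.11}$$

Then $\delta_{k+1}\le\delta_k/20$. Let $A_k$ be the affine hull of the iterates $\theta_j$ with $\max(0,k-n+2)\le j\le k$. Its dimension is at most $n-2$.

Start from $p^{(-1)}\equiv1$ and $z_{-1}=0$. We construct models $p^{(k)}$ with centres $z_k$ such that the method, run on $p^{(k)}$, begins with $\theta_0,\dots,\theta_k$, and

$$\operatorname{dist}(z_k,A_k)\ge\delta_k,\qquad|z_k-z_{k-1}|\le5\delta_k .\tag{A.12}$$

These inequalities imply

$$|z_k|\le6\varepsilon,\qquad|z_k-z_j|\le\delta_j/2\quad(0\le j\le k).\tag{A.13}$$

For $k=0$, apply Lemma 3 with $X=1$ and with $Y$ equal to the first coordinate of $\theta$ divided by $R$. Choose $t\le C\varepsilon$ so that $|v|=4\delta_0$. Since $A_0=\{0\}$, (A.12) holds.

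*Two indistinguishable models.* Suppose that $p^{(k)}$ has been constructed. For $j\le k$, let $\lambda_j$ be the affine function with unit gradient that vanishes on $A_j$ and equals $\operatorname{dist}(z_j,A_j)$ at $z_j$. Its gradient points from the nearest point of $A_j$ towards $z_j$. By (A.12) and (A.13), $\lambda_j(z_k)\ge\delta_j/2$.

The affine hull of $A_k\cup\{z_k\}$ has dimension at most $n-1$. Choose a unit vector $u$ normal to it. An affine function with unit gradient and a zero in $\Theta$ has norm at most $C_0=1+R\sqrt n$. Put

$$w=\prod_{j\in I_k}\frac{\lambda_j}{C_0},\qquad X=w\,\frac{\lambda_k}{C_0},\qquad Y=w\,\frac{u^\top(\theta-z_k)}{C_0}.$$

These functions satisfy the hypotheses of Lemma 3. Each of $\theta_0,\dots,\theta_k$ lies in $A_k$ or in some $A_j$ with $j\in I_k$, so each is a common zero of $X$ and $Y$. Moreover,

$$v=3\gamma t\,C_0^{-q-1}\,w(z_k)^{q+1}\lambda_k(z_k)^q\,u .$$

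Choose $t=t_k'$ so that $v=4\delta_{k+1}u$. By (A.11) and $|I_k|\le k$, we have $t_k'\le(C\varepsilon)^{k+1}$.

We can therefore fix $\varepsilon_0$, independently of the method and of $k$, so that all chosen values of $t$ are at most $t_0$, all added sizes sum to at most $\sigma_*/2$, and $6\varepsilon\le\frac12n^{-1/2}$. Lemma 3 then applies at every step. It gives a model $\tilde p$ with centre $\tilde z$ and the same evaluations as $p^{(k)}$ at $\theta_0,\dots,\theta_k$. The method selects the same $\theta_{k+1}$ on both models.

*Choosing between them.* We claim that at least one of $z_k$ and $\tilde z$ is at distance at least $\delta_{k+1}$ from $A_{k+1}$. Consider the affine map

$$\Psi(\theta)=\big(\lambda_k(\theta),\ u^\top(\theta-z_k)\big)\in\mathbb R^2 .$$

It is 1-Lipschitz because $u\perp\nabla\lambda_k$, and it vanishes on $A_k$. Since $A_{k+1}$ lies in the affine hull of $A_k\cup\{\theta_{k+1}\}$, its image lies on a line through the origin. Let $\nu=(\nu_1,\nu_2)$ be a unit normal of that line.

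If the claim fails, then $|\nu^\top\Psi(z_k)|$ and $|\nu^\top\Psi(\tilde z)|$ are both less than $\delta_{k+1}$. The first inequality gives $|\nu_1|\le\delta_{k+1}/\delta_k\le1/20$, and so $|\nu_2|>0.9$. Lemma 3 then gives

$$\big|\nu^\top\big(\Psi(\tilde z)-\Psi(z_k)\big)\big|\ge(0.9-0.1)\,4\delta_{k+1}>2\delta_{k+1},$$

a contradiction. Let $p^{(k+1)}$ be one of the two models whose centre satisfies the claim. Then (A.12) holds for $k+1$.

*The limit.* The added terms are summable and define a model $p$ of size at most $\sigma_*/2$. The densities $p^{(k)}$ converge uniformly to $p$, together with each of their derivatives in $a$. By (1), the critics, state densities and performances converge together with their derivatives.

For each $j$, the evaluation at $\theta_j$ is the same in all models $p^{(k)}$ with $k\ge j$, and hence also in $p$. Thus the method produces the entire sequence $(\theta_k)$ on $p$. The equation defining a centre also passes to the limit, so $\theta^\star=\lim z_k$ is a centre of $p$. Statements 1 and 2 of the theorem follow from (P1) and (A.13). Since $\theta_k\in A_k$, (A.12) and (A.13) give

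$$|\theta_k-\theta^\star|\ge\delta_k/2 .$$

Finally, write $\delta_k=\varepsilon^{d_k}$ and $\kappa=\kappa_{n,q}$. We show that $d_k\le3\kappa^k-k-2$. This holds for $k=0$. If it holds up to $k$, then (A.11), (8) and $q\ge2$ give

$$d_{k+1}\le k+1-q(k+2)+3\kappa^k\Big(q+\frac{q+1}{\kappa^{n-1}-1}\Big)\le3\kappa^{k+1}-(k+1)-2 .$$

Hence $|\theta_k-\theta^\star|\ge\frac12\varepsilon^{3\kappa^k-2}\ge\varepsilon^{3\kappa^k}$, which is (9). ∎
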